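# On the Persistence of a Single-Valued Pre-Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meinhardt (2015) asserts that a sole pre-kernel point lying in the interior of its payoff equivalence class is also the sole pre-kernel point of all related games in a certain box. We determine when, and how far, single-valuedness persists. First, we remove the interior condition: every game with a single pre-kernel point passes it on to all related games within an explicit radius. Secondly, we give a necessary and sufficient condition for single-valuedness to survive small perturbations in all directions, together with the exact radius. A seven-person game shows that the original box is too large, and we prove that the best uniform radius for integer-valued $n$-person games is $n^{-(1/2+o(1))n}$. Furthermore, we show that the pre-kernel is connected for $n\le5$. Keeping the most effective coalitions fixed then guarantees single-valuedness without any bound on the perturbation, whereas this fails for every $n\ge6$. Finally, every pre-kernel point of every game is the sole pre-kernel point of some related game, which answers an open question of Meinhardt.

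## 1. Introduction

The pre-kernel of a transferable utility game contains the pre-nucleolus, but it may contain other points as well. Maschler, Peleg and Shapley (1972) proved that kernel and nucleolus agree for convex games, and Getán et al. (2012) did so for zero-monotonic almost-convex games. The kernel of a four-person game is a point or a segment (Peleg, 1966). With six players it can be disconnected (Kopelowitz, 1967).

Building on his book (Meinhardt, 2013), Meinhardt (2015) studies single-valuedness by varying one default game. Suppose that its pre-kernel is a single point $x$ in the interior of a payoff equivalence class. The *related games* arise from changes of worth that keep the excesses of the most effective coalitions at $x$ in balance. His main result, Theorem 4.4, asserts that their pre-kernel is again $\{x\}$. The permitted size of the change is a constant $\mathsf C$, computed in his Theorem 4.1 from an ellipsoid inscribed in the class. The result reappears, still under the interior condition, in Meinhardt (2024, 2025). These are the closest results known to us. Theorem numbers quoted from this work refer to the 2015 paper.

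We strengthen this theorem and correct its bound.

1. **No interior condition is needed.** For every game $v$ with pre-kernel $\{x\}$, all related games within a radius $r(v)>0$ have pre-kernel $\{x\}$. The radius is given by finitely many linear programs (Theorem 4.1(a)).
2. **Arbitrary perturbations are covered by an exact criterion.** A condition on the excess order at $x$ is necessary and sufficient for all nearby games to have a single pre-kernel point, and we determine the largest ball on which this holds (Theorem 4.1(b)). The interior condition implies the criterion. Almost every game with a single pre-kernel point satisfies the criterion, while the interior condition fails on an open set of such games.
3. **The radius has the optimal order.** The assertion with the constant $\mathsf C$ is false (Example 5.1). For integer-valued games we have $r(v)\ge\frac12(n+1)^{-(n+1)/2}$. This is best possible up to a factor $n^{o(n)}$, even under the interior condition (Theorem 5.1).
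4. **The radius can be dropped exactly for $n\le5$**, provided that the most effective coalitions are kept (Theorem 6.2).

Meinhardt (2015, Section 7) also asks whether a game with several pre-kernel points can have a related game with only one. We show that every game has such a related game, and that any of its pre-kernel points can be the one that remains (Theorem 7.1).

Several of our tools are classical. Describing the kernel by the order of the excesses goes back to Maschler and Peleg (1966), and coalition arrays to Kohlberg (1971). Proving uniqueness by showing that separating collections are balanced is the method of Maschler, Peleg and Shapley (1972). The finiteness argument behind $r(v)>0$ is of the kind used by Robinson (1981) for polyhedral correspondences. Our extremal games rely on a theorem of Alon and Vũ (1997).

Section 2 fixes the notation, and Section 3 introduces the two radii. Section 4 proves the main theorem. Section 5 studies how large the radius can be, and Section 6 when it can be dropped. Section 7 treats default games with several pre-kernel points, and Section 8 concludes.

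## 2. Notation and Known Facts

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal P$ be the set of coalitions other than $\emptyset$ and $N$. A **game** is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$, and $\mathbf 1_S$ denotes an indicator vector. A **pre-imputation** is a vector $x$ with $x(N)=v(N)$, and the **excess** of $S$ at $x$ is $e^v(S,x)=v(S)-x(S)$. For $i\ne j$ put
$$\mathcal G_{ij}=\{S: i\in S,\ j\notin S\},\qquad s_{ij}(x,v)=\max_{S\in\mathcal G_{ij}}e^v(S,x).$$
The maximizers form the set $\mathcal C^v_{ij}(x)$ of **most effective coalitions**. The **pre-kernel** $\mathrm{PrK}(v)$ consists of the pre-imputations with $s_{ij}(x,v)=s_{ji}(x,v)$ for all $i\ne j$.

Adding an additive game translates the pre-kernel. Hence the sign of $v(N)$ is immaterial, and it suffices to compare games with the same worth of $N$. A **perturbation** is thus a game $w$ with $w(N)=0$. Its size is $\|w\|=\max_S|w(S)|$.

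Symmetric players receive equal payoffs in the pre-kernel (Peleg and Sudhölter, 2007). In particular, *if all players but one are symmetric, the pre-kernel is a single point*. Indeed, if $c$ is the exceptional player, the pre-kernel lies on a line along which $s_{ci}-s_{ic}$ is strictly decreasing in $x_c$.

The **level sets** of $(v,x)$ are the non-empty collections $\{S\in\mathcal P:e^v(S,x)\ge\psi\}$ with $\psi\in\mathbb R$. They form a chain $\mathfrak D(v,x)$, whose smallest member is the **top level**. The inclusion $\mathfrak D(v,x)\subseteq\mathfrak D(u,y)$ says that every strict inequality between excesses at $(v,x)$ also holds at $(u,y)$. This gives two facts.

* **(L1)** The inclusion holds for all $(u,y)$ close enough to $(v,x)$.
* **(L2)** Whenever it holds, the top level of $(u,y)$ is contained in that of $(v,x)$, and $\mathcal C^u_{ij}(y)\subseteq\mathcal C^v_{ij}(x)$ for all $i\neq j$.

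A collection $\mathcal E\subseteq\mathcal P$ is **separating** if it meets $\mathcal G_{ji}$ whenever it meets $\mathcal G_{ij}$. A non-empty separating collection covers $N$. Directly from the definitions, *a pre-imputation lies in the pre-kernel if and only if all its level sets are separating*. The collection $\mathcal E$ is **balanced** if $\mathbf 1_N$ is a combination of the vectors $\mathbf 1_S$, $S\in\mathcal E$, with strictly positive coefficients.

Let $\theta(y)$ list the excesses of the coalitions in $\mathcal P$ in non-increasing order, and let $<_L$ be the lexicographic order. For a partition $\Pi$ of $N$ put $Z(\Pi)=\{z\in\mathbb R^N:z(B)=0\text{ for all }B\in\Pi\}$. We use Kohlberg's criterion in its dual form for coalition structures.

**Theorem 2.1** (Kohlberg, 1971; Owen, 1977; see Peleg and Sudhölter, 2007). *For each pre-imputation $y$, the map $\theta$ has a unique lexicographic minimizer $\phi_\Pi(y)$ on $y+Z(\Pi)$. We have $\phi_\Pi(y)=y$ if and only if every $z\in Z(\Pi)$ that is non-negative on all members of a level set of $(v,y)$ vanishes on all of them.*

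For $\Pi=\{N\}$ the minimizer is the **pre-nucleolus** $\nu(v)$, and the condition says that all level sets are balanced. We record two standard consequences.

**Lemma 2.1.** *The map $\phi_\Pi$ is continuous. At $\phi_\Pi(y)$ we have $s_{ij}=s_{ji}$ whenever $i$ and $j$ lie in one block of $\Pi$. In particular, $\nu(v)\in\mathrm{PrK}(v)$.*

*Proof.* By (L1) and Theorem 2.1, the fixed points of $\phi_\Pi$ form a closed set. If $y_k\to y$, the points $\phi_\Pi(y_k)$ are bounded, because their maximal excesses are bounded above. Each accumulation point is a fixed point in $y+Z(\Pi)$, so it equals $\phi_\Pi(y)$. If a level set at $\phi_\Pi(y)$ met $\mathcal G_{ij}$ but not $\mathcal G_{ji}$, then $z=\mathbf 1_i-\mathbf 1_j$ would contradict Theorem 2.1. ∎

**Definition 2.1.** Let $x\in\mathrm{PrK}(v)$. A game $v+w$ is **related** to $v$ at $x$ if the perturbation $w$ is constant on $\mathcal C^v_{ij}(x)\cup\mathcal C^v_{ji}(x)$ for each pair $i\ne j$. The **interior condition** holds at $x$ if every $\mathcal C^v_{ij}(x)$ consists of a single coalition.

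These notions agree with those of Meinhardt (2015) in his setting. He selects one member of each $\mathcal C^v_{ij}(x)$ by a tie-breaking rule, and a *payoff equivalence class* consists of the vectors with the same selection. If two different affine functions agree at $x$, neither dominates the other near $x$. Hence $x$ is interior to its class exactly when no $\mathcal C^v_{ij}(x)$ contains a tie. In that case the perturbations of Definition 2.1 are exactly those given by the null space in his Lemma 4.3.

## 3. An Ordinal Pre-Kernel Representation

An **array** is a chain $\mathfrak A$ of non-empty subcollections of $\mathcal P$ whose largest member is $\mathcal P$. It is called separating, or balanced, if all its members are. Write $S\preceq T$ if every member of $\mathfrak A$ containing $S$ also contains $T$. This is a total preorder on $\mathcal P$. Define
$$\delta_{\mathfrak A}(v)=\frac12\ \min_{y:\,y(N)=v(N)}\ \max_{S\preceq T}\ \big(e^v(S,y)-e^v(T,y)\big).\tag{3.1}$$
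This is the value of a linear program. It is non-negative because $S=T$ is allowed, so the minimum is attained. The second part of the next lemma adapts the classical formula for monotone approximation in the maximum norm (cf. Ubhaya, 1974).

**Lemma 3.1.** *Let $\mathfrak A$ be an array.*

*(a) $\delta_{\mathfrak A}(v)=0$ if and only if $\mathfrak D(v,y)\subseteq\mathfrak A$ for some pre-imputation $y$.*

*(b) $\delta_{\mathfrak A}(v)$ is the infimum of $\|w\|$ over the perturbations $w$ such that $\mathfrak D(v+w,y)=\mathfrak A$ for some pre-imputation $y$.*

*(c) If $v$ is integer-valued and $\delta_{\mathfrak A}(v)>0$, then $\delta_{\mathfrak A}(v)\ge\frac12(n+1)^{-(n+1)/2}$.*

*Proof.* (a) A function on $\mathcal P$ is non-decreasing for $\preceq$ exactly when all its non-empty upper level sets belong to $\mathfrak A$.

(b) Put $\delta=\delta_{\mathfrak A}(v)$. If $\mathfrak D(v+w,y)=\mathfrak A$ and $S\preceq T$, then
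$$e^v(S,y)-e^v(T,y)\le w(T)-w(S)\le2\|w\|.$$
Hence $\delta\le\|w\|$. Conversely, let $y$ be optimal in (3.1), and put $f(T)=\max_{S\preceq T}e^v(S,y)$. Then $f$ is non-decreasing and $0\le f(T)-e^v(T,y)\le2\delta$. Let $\kappa(T)$ be the number of members of $\mathfrak A$ containing $T$. For $\eta>0$ set
$$w(T)=f(T)-e^v(T,y)-\delta+\eta\,\kappa(T)\qquad(T\in\mathcal P).$$
The excess function of $(v+w,y)$ is $f-\delta+\eta\kappa$, and its level sets are exactly the members of $\mathfrak A$. Moreover $\|w\|\le\delta+\eta|\mathfrak A|$. Now let $\eta\to0$.

(c) The number $2\delta$ is the least $t$ subject to $y(N)=v(N)$ and
$$t+y(S)-y(T)\ge v(S)-v(T)\qquad\text{for all }S\preceq T.$$
Suppose that the feasible set contains a line with direction $(z,s)$. Taking $S=T$ gives $s=0$. Then $z(S)$ is constant on $\mathcal P$ and $z(N)=0$, so $z=0$. Thus there is no such line, and the optimum is attained at a vertex. This vertex solves a non-singular system of $n+1$ equations with coefficients in $\{0,\pm1\}$ and integer right-hand sides. By Hadamard's inequality, its determinant is at most $(n+1)^{(n+1)/2}$ in absolute value. Cramer's rule gives the bound. ∎

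With the convention $\min\emptyset=\infty$, we define
$$\begin{aligned}
r(v)&=\min\{\delta_{\mathfrak A}(v):\ \mathfrak A\text{ separating},\ \delta_{\mathfrak A}(v)>0\},\\
\rho(v)&=\min\{\delta_{\mathfrak A}(v):\ \mathfrak A\text{ separating and not balanced}\}.
\end{aligned}\tag{3.2}$$
There are finitely many arrays, so $r(v)>0$. Moreover, either $\rho(v)=0$ or $\rho(v)\ge r(v)$, and $r(Kv)=Kr(v)$ for $K>0$.

**Proposition 3.1.** *Let $v$ be any game.*

*(a) If $\|w\|<r(v)$ and $y\in\mathrm{PrK}(v+w)$, then $\mathfrak D(v,x)\subseteq\mathfrak D(v+w,y)$ for some $x\in\mathrm{PrK}(v)$.*

*(b) $\rho(v)=\inf\{\|w\|:\mathrm{PrK}(v+w)\text{ has more than one point}\}$.*

*Proof.* (a) The array $\mathfrak A=\mathfrak D(v+w,y)$ is separating, and $\delta_{\mathfrak A}(v)\le\|w\|<r(v)$. Hence $\delta_{\mathfrak A}(v)=0$, and Lemma 3.1(a) yields $x$ with $\mathfrak D(v,x)\subseteq\mathfrak A$. All level sets of $(v,x)$ are then separating, so $x\in\mathrm{PrK}(v)$.

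(b) A game $u$ has a pre-kernel point other than $\nu(u)$ exactly when some $\mathfrak D(u,y)$ is separating and not balanced. Apply Lemma 3.1(b). ∎

## 4. The Persistence of a Single Pre-Kernel Point

Fix $x\in\mathrm{PrK}(v)$ and abbreviate $\mathcal C_{ij}=\mathcal C^v_{ij}(x)$. For a perturbation $w$, let $\mathcal T(w)$ be the set of vectors $z$ with $z(N)=0$ and
$$\max_{S\in\mathcal C_{ij}}\big(w(S)-z(S)\big)=\max_{S\in\mathcal C_{ji}}\big(w(S)-z(S)\big)\qquad\text{for all }i\ne j.\tag{4.1}$$
Suppose that $\mathcal C^{v+w}_{ij}(x+z)\subseteq\mathcal C_{ij}$ for all $i\ne j$. Then $s_{ij}(x+z,v+w)$ is the sum of $s_{ij}(x,v)$ and the left-hand side of (4.1). Under these inclusions we therefore have
$$x+z\in\mathrm{PrK}(v+w)\iff z\in\mathcal T(w).\tag{4.2}$$

**Proposition 4.1.** *If $\mathrm{PrK}(v)=\{x\}$ and $\|w\|<r(v)$, then $\mathrm{PrK}(v+w)=x+\mathcal T(w)$. In particular, $\mathcal T(0)=\{0\}$.*

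*Proof.* By Proposition 3.1(a) and (L2), the inclusions required for (4.2) hold at every point of $\mathrm{PrK}(v+w)$. Hence $\mathrm{PrK}(v+w)\subseteq x+\mathcal T(w)$.

Conversely, let $z\in\mathcal T(w)$, so that $\tau z\in\mathcal T(\tau w)$ for all $\tau\ge0$. The set
$$I=\{\tau\in[0,1]:x+\tau z\in\mathrm{PrK}(v+\tau w)\}$$
is closed and contains $0$. At each $\tau\in I$ the inclusions hold, as just shown. By (L1) and (L2) they also hold for nearby parameters, and these belong to $I$ by (4.2). Thus $I$ is open in $[0,1]$ as well, and $1\in I$. ∎

**Definition 4.1.** The **sandwich condition** holds at $x$ if every non-empty separating collection that is comparable, under inclusion, with all level sets of $(v,x)$ is balanced.

The collections in question are those that lie inside the top level or between two consecutive level sets. We can now state the main result.

**Theorem 4.1.** *Let $v$ be any game with $\mathrm{PrK}(v)=\{x\}$.*

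*(a) Every related game $v+w$ with $\|w\|<r(v)$ has pre-kernel $\{x\}$.*

*(b) The following statements are equivalent.*

* *(i) The sandwich condition holds at $x$.*
* *(ii) $\rho(v)>0$.*
* *(iii) $\mathrm{PrK}(v+w)$ is a single point for every perturbation $w$ with $\|w\|<r(v)$.*
* *(iv) For all sufficiently small $w$, if $x\in\mathrm{PrK}(v+w)$, then $\mathrm{PrK}(v+w)=\{x\}$.*

*If they hold, the largest open ball of perturbations on which the pre-kernel is single-valued has radius exactly $\rho(v)$.*

*(c) The interior condition implies (i)–(iv). In that case there is a linear map $L$ such that $\mathrm{PrK}(v+w)=\{x+Lw\}$ whenever $\|w\|<r(v)$.*

*Proof.* (a) For a related game, $w$ cancels from (4.1). Hence $\mathcal T(w)=\mathcal T(0)=\{0\}$, and Proposition 4.1 applies.

(b) By Lemma 3.1(a), $\rho(v)=0$ means that some separating, unbalanced array contains $\mathfrak D(v,y)$ for a pre-imputation $y$. Such a $y$ lies in the pre-kernel, so $y=x$. An unbalanced member of this array violates (i). Conversely, if $\mathcal E$ violates (i), then $\mathfrak D(v,x)\cup\{\mathcal E\}$ is such an array. Thus (i) and (ii) are equivalent.

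If (ii) holds, then $\rho(v)\ge r(v)$. Proposition 3.1(b) gives both (iii) and the claim about the largest ball. Clearly (iii) implies (iv).

Finally, suppose that $\mathcal E$ violates (i). Let $w$ be $\eta>0$ on $\mathcal E$ and zero elsewhere. At $(v,x)$, every member of $\mathcal E$ has an excess at least as large as that of every member of $\mathcal P\setminus\mathcal E$. Therefore
$$\mathfrak D(v+w,x)=\mathfrak D(v,x)\cup\{\mathcal E\}.$$
This array is separating and not balanced, so $x$ and $\nu(v+w)$ are different points of $\mathrm{PrK}(v+w)$. As $\eta$ is arbitrary, (iv) fails.

(c) Under the interior condition, (4.1) is a homogeneous linear system in $(w,z)$. Since $\mathcal T(0)=\{0\}$, each $\mathcal T(w)$ has at most one element. It has one for small $w$, because the pre-kernel is non-empty, and hence for all $w$ by scaling. This element depends linearly on $w$, and Proposition 4.1 gives the formula and (iii). ∎

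**Corollary 4.1.** *The games that have a single pre-kernel point and violate the sandwich condition form a set of Lebesgue measure zero.*

*Proof.* For a separating, unbalanced array $\mathfrak A$, consider the games $u$ with $\mathfrak D(u,y)=\mathfrak A$ for some pre-imputation $y$. They form a convex set, being the projection of a set defined by linear equations and strict linear inequalities. By Theorem 4.1(b) and Lemma 3.1(b), each game in question lies in the closure of one of these finitely many sets, but not in the set itself. The boundary of a convex set has measure zero. ∎

**Example 4.1.** Let $n=4$ and $\mathcal B=\{\{1,2\},\{1,3\},\{1,4\},\{2,3,4\}\}$. Put $v=0$ on $\mathcal B\cup\{N\}$ and $v=-1$ on $\mathcal P\setminus\mathcal B$. The collection $\mathcal B$ is balanced and its indicator vectors span $\mathbb R^4$, so every larger collection is balanced too. Since players $2,3,4$ are symmetric, $\mathrm{PrK}(v)=\{0\}$.

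A non-empty separating subcollection of $\mathcal B$ covers player $1$, so it contains some $\{1,k\}$. Separation then forces the other two pairs, and finally $\{2,3,4\}$. Thus it equals $\mathcal B$, and the sandwich condition holds.

Consequently, for $\|w\|<r(v)$ the game $v+w$ has a single pre-kernel point, and by Proposition 3.1(a) its top level is $\mathcal B$. Both $\{1,3\}$ and $\{1,4\}$ are most effective for the pair $(1,2)$. Hence the interior condition fails throughout a neighbourhood of $v$. #

## 5. On the Size of the Radius

A second pre-kernel point can appear far away from $x$. The following games exhibit this.

Let $N$ be the disjoint union of $A$, $B$ and $R$, where $|A|=4$, $|B|=3$, and $R$ may be empty. For $a\in A$ and $b\in B$ put $S_{ab}=\{a\}\cup(B\setminus\{b\})$. Call the coalitions $S_{ab}$ and $S_{ab}\cup R$ **special**. For $7\le\beta\le8$ and $S\neq\emptyset$ define
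$$g_\beta(S)=\begin{cases}0&\text{if }|S|=1\text{ or }S=N,\\-1&\text{if }S\text{ is special},\\-\beta&\text{otherwise.}\end{cases}$$
Let $y^*$ be the vector with entries $3$ on $A$, $-4$ on $B$ and $0$ on $R$.

**Lemma 5.1.** *We have $\mathrm{PrK}(g_\beta)=\{0\}$ for $\beta<8$, and $\mathrm{PrK}(g_8)=\{0,y^*\}$. At $0$ the top level consists of the singletons, so the interior condition holds. The top level of $(g_8,y^*)$ has excess $4$ and consists of the special coalitions, the singletons in $B$, and the coalitions $B\cup H$ with $H\subseteq R$.*

*Proof.* The statements about the two top levels are checked directly. Both top levels meet every $\mathcal G_{ij}$. At $y^*$, the coalitions $B\cup H$ serve the pairs inside $R$, and the special coalitions serve all other pairs. So the listed points lie in the respective pre-kernels.

Let $y\ne0$ be a point of $\mathrm{PrK}(g_\beta)$, with top level $\mathcal E$. By symmetry, $y$ is constant on each of $A$, $B$ and $R$. Some payoff is negative, so the maximal excess is positive.

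A member of $\mathcal E$ containing a player $j$ with $y_j>0$ must be special. Indeed, $\{j\}$ has negative excess, and removing $j$ from a coalition of worth $-\beta$ raises the excess. Since $\mathcal E$ covers $N$, it contains a special coalition.

If $y(R)>0$, then no $S_{ab}\cup R$ lies in $\mathcal E$, and the players of $R$ are not covered. If $y(R)<0$, then $\mathcal E$ contains all $S_{ab}\cup R$ and no $S_{ab}$. For $k\in R$ and a player $j$ with $y_j>0$, it then meets $\mathcal G_{kj}$ but not $\mathcal G_{jk}$. Both cases are impossible.

Hence $y=ty^*$ for some $t$, and the maximal excess is that of the special coalitions, namely $5t-1$. Comparison with $\{b\}$ and with $B$ gives
$$5t-1\ge4t\qquad\text{and}\qquad5t-1\ge12t-\beta.$$
Thus $1\le t\le(\beta-1)/7$, which forces $\beta=8$ and $t=1$. ∎

**Example 5.1.** Take $R=\emptyset$ and the default game $g_\beta$ with $7.5<\beta<8$. We compute the constant $\mathsf C$ of Meinhardt (2015, Theorem 4.1). The payoff equivalence class of $0$ is
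$$\{y\in\mathbb R^7:\ y(S\setminus\{i\})\ge g_\beta(S)\text{ for all }i\in S\in\mathcal P\},$$
and the associated quadratic function is
$$h_\gamma(y)=\sum_{i<j}(y_i-y_j)^2+y(N)^2=7\sum_iy_i^2.$$
The largest set $\{h_\gamma\le\bar c\}$ inside the class is the Euclidean ball of radius $\min\{1/\sqrt2,\beta/\sqrt5\}=1/\sqrt2$. Therefore $\bar c=7/2$ and
$$\mathsf C=\min_{i\ne j}\sqrt{\bar c/h_\gamma(\mathbf 1_j-\mathbf 1_i)}=\tfrac12.$$
The game $g_8$ is related to $g_\beta$ and lies at distance $8-\beta<\mathsf C$, yet it has two pre-kernel points. Adding the additive game $S\mapsto|S|$ to both games meets the convention $v(N)>0$ of that paper.

So its Theorem 4.4 fails with the constant $\mathsf C$. Letting $\beta\uparrow8$ shows that it fails with any positive constant that depends only on the most effective coalitions and the inscribed ellipsoid. #

To find the right order of the radius, we place a game with a barely empty core on $R$. Let $D(m)$ be the largest degree of a regular multi-hypergraph on $m$ vertices that has no proper non-empty regular subhypergraph. Alon and Vũ (1997) proved that
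$$D(m)=m^{(1/2+o(1))m}.\tag{5.1}$$

**Lemma 5.2.** *Let $m=|R|$ be large. There are an integer-valued game $h$ on $R$ with $h(R)=0$ and a number $0<\lambda\le2^m/D(m)$ with the following properties.*

*(a) No $z\in\mathbb R^R$ with $z(R)=0$ satisfies $z(H)\ge h(H)$ for all $H\subseteq R$.*

*(b) All excesses at $\nu(h)$ are at most $\lambda$.*

*Proof.* Consider the cone of non-negative functions $f$ on the non-empty subsets of $R$ such that $\sum_Hf(H)\mathbf 1_H=d\,\mathbf 1_R$ for some $d$, the degree of $f$. Let $f_0$ be the multiplicity function of a multi-hypergraph attaining $D(m)$. By Carathéodory's theorem, $f_0=\sum_k\mu_kf_k$ with at most $2^m$ terms, where $\mu_k\ge0$ and the $f_k$ are primitive integer vectors on extreme rays. If $\mu_k>1$, then $f_k$ is a proper regular subhypergraph of $f_0$. Hence all $\mu_k\le1$, and some $f=f_k$ has degree $d\ge2^{-m}D(m)>1$.

Let $\mathcal H$ be the support of $f$. The vectors $\mathbf 1_H$, $H\in\mathcal H$, are linearly independent. Indeed, for a dependence $c$ the vectors $f\pm\varepsilon c$ lie in the cone when $\varepsilon$ is small, so $c$ is a multiple of $f$ of degree zero, that is, $c=0$. Also $R\notin\mathcal H$, since otherwise extremality would give $\mathcal H=\{R\}$ and $d=1$.

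As $f$ is primitive, we can choose integers $h(H)$, $H\in\mathcal H$, with $\sum_Hf(H)h(H)=1$. Since $\sum_Hf(H)z(H)=d\,z(R)$ for every $z$, statement (a) follows.

Put $\lambda=1/\sum_Hf(H)\le1/d$. By linear independence there is a $z$ with $h(H)-z(H)=\lambda$ for all $H\in\mathcal H$. Summing with the weights $f(H)$ gives $z(R)=0$. Give the remaining proper non-empty coalitions integer worths so low that their excesses at $z$ are negative. The pre-nucleolus minimizes the maximal excess, which proves (b). ∎

Let $r_n$ be the largest number with the following property: whenever an integer-valued $n$-person game $v$ has pre-kernel $\{x\}$, so does every related game $v+w$ with $\|w\|<r_n$.

**Theorem 5.1.** *We have $r_n\ge\frac12(n+1)^{-(n+1)/2}$ for all $n$, and $r_n=n^{-(1/2+o(1))n}$. The upper bound holds even if the default game must satisfy the interior condition and the related game must have the same most effective coalitions at $x$.*

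*Proof.* The lower bound follows from Theorem 4.1(a) and Lemma 3.1(c).

For the upper bound let $m=n-7$, and take $h$ and $\lambda$ from Lemma 5.2. Define $w_0(B\cup H)=h(H)$ for $H\subseteq R$, and $w_0=0$ elsewhere. For a large integer $K$ put
$$v=Kg_8+w_0.$$
Let $u$ arise from $v$ by lowering the worth of every coalition $B\cup H$ by $\lambda$. For large $K$, both games vanish on $N$ and on the singletons, and are negative on the rest of $\mathcal P$. So $0$ is a pre-kernel point of both, with $\mathcal C_{ij}=\{\{i\}\}$. The game $u$ is related to $v$, and $\|u-v\|=\lambda$. By (5.1) it suffices to show that $\mathrm{PrK}(v)=\{0\}$ and $\mathrm{PrK}(u)\ne\{0\}$.

*The pre-kernel of $v$.* Choose $K$ with $Kr(g_8)>\|w_0\|$. Let $y\in\mathrm{PrK}(v)$ have top level $\mathcal E$. By Proposition 3.1(a) and (L2), $\mathcal E$ is contained in one of the two top levels described in Lemma 5.1. If $\mathcal E$ consists of singletons, it contains all of them, because it covers $N$. Then $y=0$.

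Otherwise write $y=Ky^*+z$. By symmetry, $z$ is constant on $A$ and on $B$. Since $\mathcal E$ covers $A$, it contains a special coalition. Fix $a\in A$, $b\in B$ and $k\in R$.

* If $z(R)>0$, the special members of $\mathcal E$ are exactly those disjoint from $R$. Then $\mathcal E$ meets $\mathcal G_{bk}$ but not $\mathcal G_{kb}$.
* If $z(R)<0$, they are exactly those containing $R$. Then $\mathcal E$ meets $\mathcal G_{ka}$ but not $\mathcal G_{ak}$.

Thus $z(R)=0$, and $z=ty^*$ on $A\cup B$ for some $t$. The maximal excess is $4K+5t$. Comparison with $\{b\}$, whose excess is $4K+4t$, gives $t\ge0$. Comparison with $B\cup H$ gives
$$h(H)-z(H)\le-7t\le0\qquad\text{for all }H\subseteq R.$$
This contradicts Lemma 5.2(a). Hence $\mathrm{PrK}(v)=\{0\}$.

*A second point for $u$.* Extend $z=\nu(h)$ by zeros to $N$, and put $y=Ky^*+z$. Note that $z$ does not depend on $K$. At $(u,y)$, the special coalitions and the singletons in $B$ have excess $4K$. The coalition $B\cup H$ has excess
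$$4K+h(H)-z(H)-\lambda\le4K.$$
Every other coalition in $\mathcal P$ has excess at most $3K+\sum_k|z_k|$. If $i$ and $j$ do not both lie in $R$, the special coalitions give $s_{ij}(y,u)=s_{ji}(y,u)=4K$. If both lie in $R$ and $K$ is large, then
$$s_{ij}(y,u)=4K-\lambda+s_{ij}(\nu(h),h),$$
which is symmetric in $i$ and $j$. So $0\ne y\in\mathrm{PrK}(u)$. ∎

## 6. On the Connectedness of the Pre-Kernel

The games of Section 5 acquire a second component of the pre-kernel. We now show that this cannot happen with at most five players. The bound on $n$ enters only through the next lemma.

**Lemma 6.1.** *Let $n\le5$, let $\Pi$ be a partition of $N$, and let $\mathcal L\subseteq\mathcal P$. Suppose that, for $i$ and $j$ in one block, $\mathcal L$ meets $\mathcal G_{ji}$ whenever it meets $\mathcal G_{ij}$. Call $z\in Z(\Pi)$ improving if $z(S)\ge0$ for all $S\in\mathcal L$, with at least one strict inequality. If there is an improving vector, then there is one with*
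$$\min_{S\in\mathcal L\cap\mathcal G_{ij}}z(S)=\min_{S\in\mathcal L\cap\mathcal G_{ji}}z(S)\qquad\text{for all }i\ne j\text{ in one block of }\Pi.\tag{6.1}$$

*Proof.* Sums of improving vectors are improving. Hence we can write $\mathcal L=\mathcal L_0\cup\mathcal L_+$, where all improving vectors vanish on $\mathcal L_0$, and some improving vector $z$ is positive on all of $\mathcal L_+\ne\emptyset$. Let $\Pi'$ be the refinement of $\Pi$ in which two players of a block stay together if they belong to the same members of $\mathcal L_0$.

Suppose that $i$ and $j$ lie in one block of $\Pi$ but in different blocks of $\Pi'$, say with $\mathcal L_0$ meeting $\mathcal G_{ij}$. Then $\mathcal L_0$ also meets $\mathcal G_{ji}$. Otherwise $z+\varepsilon(\mathbf 1_i-\mathbf 1_j)$ would be improving for small $\varepsilon>0$, and positive on a member of $\mathcal L_0$. For such pairs, both sides of (6.1) vanish for every improving vector. It remains to treat pairs inside a block of $\Pi'$, and for these only $\mathcal L_+$ matters.

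*Case 1: $\Pi'$ has at least four blocks.* At most one pair $\{i,j\}$ remains. If both its minima are infinite, there is nothing to prove. Otherwise they are positive numbers $\alpha_{ij}$ and $\alpha_{ji}$. Adding $\frac12(\alpha_{ji}-\alpha_{ij})(\mathbf 1_i-\mathbf 1_j)$ to $z$ makes both equal to their average and leaves $z$ improving.

*Case 2: $\Pi'$ has at most three blocks.* Each member of $\mathcal L_0$, and each block of $\Pi$ other than $N$, is a block of $\Pi'$ or the complement of one. These sets generate $\Pi'$, so all blocks but at most one occur in this way. Hence $z\in Z(\Pi')$. It suffices to find $z'\in Z(\Pi')$ that is positive on $\mathcal L_+$ and satisfies (6.1) inside the blocks of $\Pi'$.

Inside each block, merge the players who belong to the same members of $\mathcal L_+$, adding their coordinates of $z$. Then delete the blocks that have become single players. A solution $z'$ of the reduced problem lifts to the original one: split merged coordinates arbitrarily, and use zeros on deleted blocks. So we may assume that every block has at least two players, and that $\mathcal L_+$ meets $\mathcal G_{ij}$ for all $i\ne j$ in one block. We may also replace $z$ by $-z$ and all coalitions by their complements, since this preserves both hypothesis and conclusion.

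Let $Y>0$ be the sum of the positive coordinates of $z$, and let $Y_B$ be the contribution of a block $B$. Choose distinct $i,j\in B$ with the least and the greatest coordinate in $B$. A member of $\mathcal L_+\cap\mathcal G_{ij}$ has a positive value that is at most $Y+z_i-z_j$. Hence
$$\max_{k\in B}z_k-\min_{k\in B}z_k<Y.\tag{6.2}$$
For a block of size two this reads $2Y_B<Y$, which excludes two blocks of size two. Two possibilities remain.

*One block.* If $z$ has $p$ positive and $q$ negative coordinates, (6.2) gives $1/p+1/q<1$. So $\{p,q\}=\{2,3\}$, and we may assume that there are two positive players $a,a'$ and three negative ones. For a negative player $b$, a member of $\mathcal L_+\cap\mathcal G_{ba'}$ has value at most $z_a+z_b$. Thus $z_a+z_b>0$, and likewise $z_{a'}+z_b>0$.

Define $z'$ to be $3$ on the positive players and $-2$ on the negative ones. Then $z(S)$ and $z'(S)$ have the same sign for $|S|\le2$, and by complementation for all $S$. So $z'(S)\ge1$ on $\mathcal L_+$. The only coalition of positive value in $\mathcal G_{ba'}$ is $\{a,b\}$. Hence all six pairs of a positive and a negative player belong to $\mathcal L_+$. They have $z'$-value $1$ and together meet every $\mathcal G_{ij}$, so all minima equal $1$.

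*Two blocks $\{a,b,b'\}$ and $\{c,d\}$.* By (6.2) for the second block, $z$ does not vanish on the first. We may assume that $z_a>0\ge z_b,z_{b'}$ and $z_c=s=-z_d$ with $s\ge0$. Members of $\mathcal L_+$ in $\mathcal G_{ba}$, $\mathcal G_{b'a}$ and $\mathcal G_{dc}$ give $s>|z_b|$, $s>|z_{b'}|$ and $z_a>s$. As $z_a=|z_b|+|z_{b'}|$, it follows that
$$0<|z_b|,\,|z_{b'}|<s<z_a.$$
Therefore $z(S)$ has the same sign as $z'(S)$ for every $S$, where
$$(z'_a,z'_b,z'_{b'},z'_c,z'_d)=(4,-2,-2,3,-3).$$
Again $z'(S)\ge1$ on $\mathcal L_+$. The only coalitions of positive value in $\mathcal G_{ba}$, $\mathcal G_{b'a}$ and $\mathcal G_{dc}$ are $\{b,c\}$, $\{b',c\}$ and $\{a,d\}$, respectively. So these three belong to $\mathcal L_+$. They have $z'$-value $1$ and together meet every $\mathcal G_{ij}$ with $i,j$ in one block. All these minima equal $1$. ∎

**Theorem 6.1.** *The pre-kernel of every game with at most five players is connected.*

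*Proof.* A connected component of $\mathrm{PrK}(v)$ is closed, and the pre-imputations whose maximal excess is at most a given number form a compact set. So $\theta$ has a lexicographic minimizer $y$ on the component. We show that $y=\nu(v)$, which proves that there is only one component.

Suppose that $y\ne\nu(v)$. Let $\mathcal D_1\subset\dots\subset\mathcal D_k=\mathcal P$ be the level sets of $(v,y)$, and put $\mathcal D_0=\emptyset$. Let $\Pi_q$ group the players who belong to the same members of $\mathcal D_q$. Then $\Pi_0=\{N\}$, and $\Pi_k$ consists of singletons. Hence there is an $l\ge1$ with
$$\phi_{\Pi_{l-1}}(y)\ne y=\phi_{\Pi_l}(y).$$

By Theorem 2.1, some $z\in Z(\Pi_{l-1})$ is non-negative, and not identically zero, on some level set $\mathcal D_p$. Every vector in $Z(\Pi_{l-1})$ vanishes on $\mathcal D_{l-1}$, so $p\ge l$.

We may assume that $z$ satisfies (6.1) for $\Pi=\Pi_{l-1}$ and $\mathcal L=\mathcal D_l$. If $z$ vanishes on $\mathcal D_l$, this holds because $\mathcal D_l$ is separating. Otherwise $z$ is improving for $\mathcal D_l$, and we replace it by the vector of Lemma 6.1 and put $p=l$. In either case $\theta(y+\tau z)<_L\theta(y)$ for small $\tau>0$.

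Put $y_\tau=\phi_{\Pi_l}(y+\tau z)$. By Lemma 2.1 this is a continuous path starting at $y$, and $\theta(y_\tau)<_L\theta(y)$ for small $\tau>0$. We claim that $y_\tau\in\mathrm{PrK}(v)$ for all small $\tau$, which contradicts the choice of $y$.

For $i$ and $j$ in one block of $\Pi_l$, the surpluses agree by Lemma 2.1. For any other pair, let $q\le l$ be the first index at which $\Pi_q$ puts them in different blocks. Then $\mathcal C^v_{ij}(y)=\mathcal D_q\cap\mathcal G_{ij}$, and the members of this set are unions of blocks of $\Pi_l$. By (L1) and (L2), for small $\tau$,
$$s_{ij}(y_\tau,v)=s_{ij}(y,v)-\tau\min_{S\in\mathcal D_q\cap\mathcal G_{ij}}z(S).$$
The same holds for $(j,i)$. The two minima are zero if $q<l$, and they agree by (6.1) if $q=l$. This proves the claim. ∎

**Example 6.1.** Let $N=A\cup\{b,b',c\}$ with $|A|=3$, and let $M=N\setminus\{c\}$. Put
$$v(N)=v(M)=v(\{c\})=0,\qquad v(M\setminus\{i\})=-1\quad(i\in M),$$
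and $v=-20$ on the rest of $\mathcal P$. At $0$, the unique most effective coalitions for $(c,i)$, $(i,c)$ and $(i,j)$, with $i,j\in M$, are $\{c\}$, $M$ and $M\setminus\{j\}$. So $0$ is a pre-kernel point satisfying the interior condition. It is the only pre-kernel point, because the players of $M$ are symmetric.

Let $u$ differ from $v$ only on the nine coalitions made of one player $a\in A$ and two players of $\{b,b',c\}$:
$$u(\{a,b,c\})=u(\{a,b',c\})=-2,\qquad u(\{a,b,b'\})=-8.$$
The most effective coalitions at $0$ and their worths are unchanged. Let $y$ be $8$ on $A$, $-10$ on $b$ and $b'$, and $-4$ on $c$. At $(u,y)$, the nine coalitions and $\{c\}$ have excess $4$. The coalitions $M$ and $M\setminus\{i\}$ have excess at most $3$, and all others have excess at most $-20+24=4$. The nine coalitions together meet every $\mathcal G_{ij}$. Hence $y$ is a second point of $\mathrm{PrK}(u)$. #

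**Theorem 6.2.** *Let $n\le5$ and $\mathrm{PrK}(v)=\{x\}$. Then every related game with the same most effective coalitions at $x$ has pre-kernel $\{x\}$, whatever its distance from $v$. For every $n\ge6$ this statement is false, even under the interior condition.*

*Proof.* Let $u$ be such a game. Then $x\in\mathrm{PrK}(u)$. The set $\mathcal T(0)$ depends only on the most effective coalitions, so it is the same for $u$ as for $v$, namely $\{0\}$. By (L1), (L2) and (4.2), applied to $u$, the point $x$ is isolated in $\mathrm{PrK}(u)$. Theorem 6.1 gives $\mathrm{PrK}(u)=\{x\}$. Counterexamples are provided by Example 6.1 for $n=6$ and by Lemma 5.1 for $n\ge7$. ∎

## 7. Restoring Single-Valuedness

We turn to default games with several pre-kernel points. Lemma 5.1 already answers the question of Meinhardt (2015, Section 7). The game $g_8$ has two pre-kernel points, while the arbitrarily close related games $g_\beta$, $\beta<8$, have one, with the same most effective coalitions at $0$. If further coalitions are allowed to become most effective, the answer is positive for every game and every pre-kernel point.

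**Theorem 7.1.** *Let $v$ be any game and let $x\in\mathrm{PrK}(v)$. Define $\hat v(N)=v(N)$ and*
$$\hat v(S)=x(S)+\min_{i\in S,\ j\notin S}s_{ij}(x,v)\qquad(S\in\mathcal P).$$
*Then $\hat v$ is related to $v$ at $x$, it has the same maximum surpluses at $x$, and $\mathrm{PrK}(\hat v)=\{x\}$.*

*Proof.* For $S\in\mathcal G_{ij}$ we have $e^v(S,x)\le e^{\hat v}(S,x)\le s_{ij}(x,v)$. So $\hat v=v$ on all most effective coalitions of $v$, and the maximum surpluses are unchanged. In particular, $\hat v$ is related to $v$, and $x\in\mathrm{PrK}(\hat v)$.

For $\psi\in\mathbb R$, join two players $i,j$ if $s_{ij}(x,v)<\psi$. This relation is symmetric. Let $\Pi_\psi$ be the partition into connected components. For $S\in\mathcal P$,
$$e^{\hat v}(S,x)\ge\psi\iff S\text{ is a union of blocks of }\Pi_\psi.\tag{7.1}$$
As $\psi$ decreases, these partitions run through a finite chain from $\{N\}$ to the partition into singletons.

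Let $z\ne0$ with $z(N)=0$. Take the first partition in the chain that has a block with non-zero $z$-sum. Some block of the preceding partition has sum zero and contains both a new block with negative sum and a new block with positive sum. Follow the chain from the former through blocks with negative sum down to a player $i$. Follow it from the latter through blocks with positive sum down to a player $j$. Then, whenever some $\Pi_\psi$ puts $i$ and $j$ in different blocks $B_i$ and $B_j$, we have $z(B_i)<0<z(B_j)$.

Let $S\in\mathcal G_{ji}$ and $\psi=e^{\hat v}(S,x)$. By (7.1), $S$ is a union of blocks of $\Pi_\psi$, so it contains $B_j$ and avoids $B_i$. The coalition $S'=(S\setminus B_j)\cup B_i$ lies in $\mathcal G_{ij}$. It satisfies $e^{\hat v}(S',x)\ge\psi$ by (7.1), and $z(S')<z(S)$. Hence its excess at $x+z$ is strictly larger than that of $S$. It follows that $s_{ij}(x+z,\hat v)>s_{ji}(x+z,\hat v)$, so $x+z\notin\mathrm{PrK}(\hat v)$. ∎

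## 8. Concluding Remarks

A single pre-kernel point is inherited by all nearby related games, with no condition on its payoff equivalence class. Whether single-valuedness also survives perturbations in all other directions is decided by the order of the excesses at that point. How far it survives is a global question. For at most five players it is enough to keep the most effective coalitions, while from six players on a new component of the pre-kernel may appear elsewhere.

The radii in (3.2) involve a very large number of linear programs, and we make no claim that they can be computed efficiently. Theorem 5.1 rules out a substantially better bound for all integer-valued games. Better bounds may still hold within special classes of games.
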